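\documentclass[preprint,authoryear,10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newproof{pf}{Proof}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the boundedness criterion for the Algebraic Riccati
Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A theorem of Dilip and Pillai states that, if the algebraic Riccati equation (ARE)
has a symmetric solution, then the symmetric solutions of the algebraic Riccati
inequality (ARI) form a bounded set exactly when the system is controllable. We
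prove this in a few lines, assuming only that the inequality has a symmetric
solution. An unbounded sequence of solutions has a limiting direction whose image
contains an uncontrollable mode, and every uncontrollable mode produces a ray of
solutions. This proof uses no canonical form, Lyapunov equation, feedback or system
trajectory, and it treats all eigenvalues alike. Separately, when the ARE is
solvable, we use the same invariance lemma to recover the extremal solutions for
controllable systems and the criteria for one-sided boundedness.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The algebraic Riccati inequality (ARI) is a basic tool in linear quadratic control
and in the theory of dissipative systems \citep{willems}. Its solution set has been
examined by \citet{scherer}, \citet{ferrante} and \citet{mx}, among others, and
\citet{lanc} give a general account of the algebraic Riccati equation (ARE). Let
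$A$, $B$ and $Q=Q^T$ be real matrices of sizes $n\times n$, $n\times m$ and
$n\times n$. We study the set $\cS$ of real symmetric matrices $K$ satisfying
\begin{equation}\label{ari}
 \cR(K):=-A^TK-KA-Q+KBB^TK\le 0.
\end{equation}

\citet[Theorem 8]{dp} proved that, when the ARE $\cR(K)=0$ has a real symmetric
solution, $\cS$ is bounded if and only if $(A,B)$ is controllable. Our purpose is to
give a simpler proof of this theorem. The proof needs only that $\cS$ be nonempty
(Theorem~\ref{main}).

The substantial half of the theorem is that controllability forces boundedness. The
earlier proofs known to us construct an upper and a lower bound for $\cS$, in one of
three ways.
\begin{itemize}
\item \citet{dp} pass to a Jordan form, treat zero and purely imaginary eigenvalues
separately, and compare solutions through Lyapunov equations and Schur complements,
drawing on \citet{are}.
\item The method of \citet{willems} integrates a dissipation inequality along
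trajectories that steer a state to the origin and from the origin. It relies on the
theorem that the algebraic controllability condition provides such trajectories.
\item The comparison method \citep{ran,lanc} completes a square to get
$(A+BF)^TK+K(A+BF)+Q+F^TF\ge0$ for every $F$. It then relies on the existence of a
stabilizing and an antistabilizing feedback $F$, and on Lyapunov's theorem.
\end{itemize}
Recent accounts of the related passivity inequality also deduce boundedness from
the extremal solutions; see \citet[Section 2.1]{bank}.

The last two arguments are short once the theorems behind them are granted. Our
proof does without those theorems, because it constructs no bound. It reads an
uncontrollable mode directly off an unbounded sequence of solutions, using three
facts: a bounded sequence of matrices has a convergent subsequence; $S\ge0$ and
$x^*Sx=0$ imply $Sx=0$; and a nonzero complex invariant subspace contains an
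eigenvector.

The individual steps have precedents. Normalizing an unbounded sequence is the usual
way to find a recession direction of a convex set \citep[Section 8]{rock}. The
conditions met by the limit, a Lyapunov inequality together with $B^TH=0$, were
related to uncontrollable modes by \citet{bv} in their work on theorems of
alternatives. The invariance in Lemma~\ref{inv} is familiar in Riccati theory, and
\citet[Section 2]{dp} also start from a version of it. The ray in
Theorem~\ref{unc} is theirs, with their four cases merged into one formula; see
\citet{scherer} and \citet{pal} for earlier unboundedness results. Our contribution
is the observation that these steps alone prove the whole theorem.

{\bf Paper Organization}: Section~\ref{prelim} recalls controllability and proves
the one lemma that the main theorem needs. Section~\ref{bdd} proves the main
theorem. Section~\ref{ext} is a supplement, not used in that proof, which recovers
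the finer results of \citet{dp} when the ARE is solvable.

\subsection{Notation}
Matrices denoted by capital letters are real. Vectors may be complex, and kernels
and images are taken over $\mathbb{C}$. We write $v^*$ for the conjugate transpose
and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For symmetric
matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. ``Bounded'' refers to
the norm, while ``bounded above'' and ``bounded below'' refer to this order.

\section{Preliminaries}\label{prelim}

A vector $v\ne0$ with $A^Tv=\lambda v$ and $B^Tv=0$ is called an \emph{uncontrollable
mode}, and $\lambda$ is then an \emph{uncontrollable eigenvalue}. The pair $(A,B)$
is \emph{controllable} if it has no uncontrollable mode \citep{hautus}; this is the
form in which \citet{dp} use the notion. It agrees with Kalman's rank condition,
since $\ker\,[B\ \ AB\ \cdots\ A^{n-1}B]^T$ is the largest $A^T$-invariant subspace
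of $\ker B^T$, and so is nonzero exactly when an uncontrollable mode exists.

\begin{lemma}\label{inv}
Let $F$ be square and $H$ symmetric, with $F^TH+HF\ge0$. Then $\ker H$ is
$F$-invariant and $\im H$ is $F^T$-invariant.
\end{lemma}
\begin{pf}
Put $S=F^TH+HF$. If $Hx=0$, then $x^*Sx=0$, and $S\ge0$ gives $0=Sx=HFx$. Hence
$\ker H$ is $F$-invariant, and $\im H=(\ker H)^\perp$ is $F^T$-invariant.\qed
\end{pf}

\section{Boundedness/unboundedness of the solution set}\label{bdd}

\subsection{$(A,B)$ controllable}

\begin{theorem}\label{con}
If $(A,B)$ is controllable, then $\cS$ is bounded.
\end{theorem}
\begin{pf}
Suppose that $K_j\in\cS$ and $t_j=\|K_j\|\to\infty$. Along a subsequence,
$H_j=K_j/t_j$ converges to a symmetric matrix $H\neq0$. Dividing \eqref{ari} by
$t_j$ gives
\[
 0\;\le\; t_j\,H_jBB^TH_j\;\le\; A^TH_j+H_jA+Q/t_j .
\]
The right side tends to $A^TH+HA$, so $A^TH+HA\ge0$. The middle term, whose norm is
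$t_j\|B^TH_j\|^2$, stays bounded, so $B^TH=0$. By Lemma~\ref{inv}, $\im H$ is a
nonzero $A^T$-invariant subspace of $\ker B^T$. An eigenvector of $A^T$ in it is an
uncontrollable mode, which is a contradiction.\qed
\end{pf}

\subsection{$(A,B)$ uncontrollable}

\begin{theorem}\label{unc}
Let $v$ be an uncontrollable mode with eigenvalue $\lambda$, and let
$H=\re(vv^*)$. Then $H\ge0$, $H\ne0$, and $K+tH\in\cS$ for every $K\in\cS$ and
every real $t$ with $t\re\lambda\ge0$.
\end{theorem}
\begin{pf}
If $v=a+ib$ with $a,b$ real, then $H=aa^T+bb^T$, so $H\ge0$ and $H\ne0$. Taking real
parts in $B^Tvv^*=0$ and $A^Tvv^*+vv^*A=2(\re\lambda)vv^*$ gives $B^TH=0$ and
$A^TH+HA=2(\re\lambda)H$. Therefore
$\cR(K+tH)=\cR(K)-2t(\re\lambda)H\le0$.\qed
\end{pf}

The main theorem follows.

\begin{theorem}\label{main}
Suppose that $\cS$ is nonempty, as it is when the ARE has a real symmetric solution.
Then $\cS$ is bounded if and only if $(A,B)$ is controllable.
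\end{theorem}
\begin{pf}
If $(A,B)$ is controllable, apply Theorem~\ref{con}. Otherwise $\cS$ contains a ray
by Theorem~\ref{unc}, since $t\re\lambda\ge0$ holds for all $t\ge0$ or for all
$t\le0$.\qed
\end{pf}

\begin{example}
Take $n=m=1$ and $A=B=0$. For $Q=1$ the ARE has no solution but $\cS=\mathbb{R}$, so
the hypothesis of Theorem~\ref{main} is strictly weaker than solvability of the ARE.
For $Q=-1$ the set $\cS$ is empty, hence bounded, so the hypothesis cannot be
dropped.
\end{example}

\section{Extremal solutions of ARI}\label{ext}

The proof above gives no explicit bound for $\cS$, whereas \citet[Theorems 6 and
10]{dp} identify the best bounds and discuss each side separately. We now recover
these results with the help of Lemma~\ref{inv}. The statements and the construction
in this section are essentially classical \citep{willems,coppel,scherer,lanc}.
Throughout the section we make the following assumption.

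\begin{assum}\label{as}
The ARE $\cR(K)=0$ has a real symmetric solution.
\end{assum}

Let $K_0$ be any such solution and put $A_0=A-BB^TK_0$. Expanding \eqref{ari} gives
\begin{equation}\label{shift}
 \cR(K_0+X)=\Ric(X):=-A_0^TX-XA_0+XBB^TX .
\end{equation}
Since $A_0^T$ and $A^T$ agree on $\ker B^T$, the pairs $(A_0,B)$ and $(A,B)$ have
the same uncontrollable modes and eigenvalues.

\begin{lemma}\label{comp}
Suppose that the eigenvalues of $A_0$ lie in the closed left half plane and that no
uncontrollable eigenvalue lies on the imaginary axis. Then $K\le K_0$ for all
$K\in\cS$.
\end{lemma}
\begin{pf}
By \eqref{shift}, $X=K-K_0$ satisfies $0\le XBB^TX\le A_0^TX+XA_0$, so $\im X$ is
$A_0^T$-invariant by Lemma~\ref{inv}. If $v=Xw\ne0$ and $A_0^Tv=\lambda v$, then
\[
 \|B^Tv\|^2\le w^*(A_0^TX+XA_0)w=2(\re\lambda)\,w^*Xw .
\]
Thus $\re\lambda=0$ would make $\lambda$ uncontrollable, and so $\re\lambda<0$. It
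follows that $e^{tA_0^T}X$ decays exponentially as $t\to\infty$, while $e^{tA_0}$
grows at most polynomially. Hence $e^{tA_0^T}Xe^{tA_0}\to0$. This function of $t$ is
nondecreasing, because $A_0^TX+XA_0\ge0$, and it equals $X$ at $t=0$. Therefore
$X\le0$.\qed
\end{pf}

Next, let $L$ have full column rank and satisfy $A_0^TL=LD$, and put $M=L^TBB^TL$.
For every invertible symmetric $Y$, substitution gives
\begin{equation}\label{red}
 \Ric(LY^{-1}L^T)=LY^{-1}\,(M-YD-D^TY)\,Y^{-1}L^T .
\end{equation}

\begin{lemma}\label{lyap}
Suppose that the eigenvalues of $D$ lie in the open right half plane and that none of
them is uncontrollable. For every $P\ge0$, the equation $YD+D^TY=M+P$ has a unique
solution $Y$, and $Y>0$.
\end{lemma}
\begin{pf}
For any $C$, integrating the derivative of $e^{-tD^T}Ce^{-tD}$ shows that
$Y=\int_0^\infty e^{-tD^T}Ce^{-tD}\,dt$ satisfies $YD+D^TY=C$. So the linear map
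$Y\mapsto YD+D^TY$ is onto, hence bijective, and $C=M+P$ gives $Y\ge0$. If $Y$ were
singular, then by Lemma~\ref{inv} its kernel would contain an eigenvector $x$ of $D$.
Then $x^*(M+P)x=0$, so $B^TLx=0$ and $Lx$ would be an uncontrollable mode.\qed
\end{pf}

Let the columns of $L_r$ be a real basis for the sum of the generalized eigenspaces
of $A_0^T$ belonging to the open right half plane. Define $L_\ell$ likewise for the
open left half plane. Let $D_r,M_r$ and $D_\ell,M_\ell$ be the associated matrices
$D,M$, and consider
\begin{equation}\label{Y}
 Y_rD_r+D_r^TY_r=M_r,\qquad Y_\ell D_\ell+D_\ell^TY_\ell=M_\ell .
\end{equation}
If one of the two subspaces is zero, the corresponding term $LY^{-1}L^T$ below is
read as zero.

\begin{theorem}\label{maxmin}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item If every uncontrollable eigenvalue has negative real part, then $Y_r>0$, and
$K_{\max}=K_0+L_rY_r^{-1}L_r^T$ solves the ARE and is the greatest element of $\cS$.
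\item If every uncontrollable eigenvalue has positive real part, then $Y_\ell<0$, and
$K_{\min}=K_0+L_\ell Y_\ell^{-1}L_\ell^T$ solves the ARE and is the least element of
$\cS$.
\end{enumerate}
In particular, if $(A,B)$ is controllable, then $K_{\min}\le K\le K_{\max}$ for all
$K\in\cS$, whether or not $A_0$ has eigenvalues on the imaginary axis.
\end{theorem}
\begin{pf}
In the first case, Lemma~\ref{lyap} gives $Y_r>0$, and $K_{\max}$ solves the ARE by
\eqref{shift} and \eqref{red}. The matrix $A_1=A-BB^TK_{\max}$ satisfies
\[
 A_1^T=A_0^T-L_rY_r^{-1}L_r^TBB^T,\qquad
 A_1^TL_r=L_r(D_r-Y_r^{-1}M_r)=-L_rY_r^{-1}D_r^TY_r .
\]
So on $\im L_r$ the matrix $A_1^T$ has the eigenvalues of $-D_r$, and on
$\mathbb{C}^n/\im L_r$ it induces the same map as $A_0^T$. All its eigenvalues
therefore lie in the closed left half plane, and Lemma~\ref{comp} applies with
$K_{\max}$ in the role of $K_0$.

Replacing $(A,K,K_0)$ by $(-A,-K,-K_0)$ leaves the expression in \eqref{ari}
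unchanged and negates $A_0$, $D_\ell$ and $Y_\ell$. This turns the second case into
the first.\qed
\end{pf}

\begin{corollary}
Under Assumption~\ref{as}, $\cS$ is bounded above if and only if every uncontrollable
eigenvalue has negative real part. It is bounded below if and only if every
uncontrollable eigenvalue has positive real part.
\end{corollary}
\begin{pf}
Sufficiency is Theorem~\ref{maxmin}. If $\lambda$ is uncontrollable and
$\re\lambda\ge0$, Theorem~\ref{unc} gives solutions $K_0+tH$, $t\ge0$, whose traces
tend to $+\infty$. If $\re\lambda\le0$, let $t\to-\infty$ instead.\qed
\end{pf}

The corollary contains Theorem 10 of \citet{dp}. The next two remarks express the
preceding results in the form of their Theorems 6 and 11.

\begin{remark}
Let $(A,B)$ be controllable and let $A_0$ have no eigenvalue on the imaginary axis.
Take $L=[L_r\ \ L_\ell]$ and $D=\diag(D_r,D_\ell)$, and write $X=L\cL L^T$.
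Theorem~\ref{maxmin} says that every symmetric solution of
$-D\cL-\cL D^T+\cL M\cL\le0$ satisfies
\[
 \diag(0,Y_\ell^{-1})\le\cL\le\diag(Y_r^{-1},0).
\]
By \eqref{red}, $Y_r^{-1}$ and $Y_\ell^{-1}$ are the unique invertible solutions of
the equations $-D_s\cL-\cL D_s^T+\cL M_s\cL=0$ for $s=r,\ell$. These bounds are
therefore the matrices $\cL_\ell^*$ and $\cL_r^*$ of \citet{dp}.

If the full equation has an invertible solution, its inverse $Y$ satisfies
$YD+D^TY=M$ and so has diagonal blocks $Y_r$ and $Y_\ell$. By block inversion,
$Y_r^{-1}$ and $Y_\ell^{-1}$ are then the two Schur complements of that solution, as
in their Theorem 6. This last description can fail if no invertible solution exists.
For $A=\diag(1,-1)$, $B=[1\ \ 1]^T$, $Q=K_0=0$ and $L=I$, the off-diagonal entry of
$YD+D^TY=M$ reads $0=1$. So $K_{\max}=\diag(2,0)$ is a solution of maximal rank, but
$K_{\min}=\diag(0,-2)$ does not arise from a Schur complement of it.
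\end{remark}

\begin{remark}
By Lemma~\ref{inv}, the image of a rank $k$ solution of $\Ric(X)\le0$ is
$A_0^T$-invariant. Let the columns of $L$ be a basis of such a subspace. The symmetric
matrices with this image are the matrices $LY^{-1}L^T$ with $Y$ symmetric and
invertible. By \eqref{red}, the solutions among them are those with
$P:=YD+D^TY-M\ge0$. If $(A,B)$ is controllable and the eigenvalues of $D$ lie in the
open right half plane, Lemma~\ref{lyap} shows that each $k\times k$ matrix $P\ge0$
occurs exactly once. The reduced inequality $-D\cL-\cL D^T+\cL M\cL\le0$ for
$\cL=Y^{-1}$ is strict exactly when $P>0$.
\end{remark}

\section{Conclusion}

A nonempty solution set of the ARI is bounded exactly when the system is controllable
(Theorem~\ref{main}). The proof passes from an unbounded sequence of solutions to an
uncontrollable mode by one limit, and from an uncontrollable mode to a ray of
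solutions by one identity. Neither step involves the ARE or its extremal solutions.
When the ARE is solvable, the same invariance lemma also leads to the greatest and
least solutions, under the conditions on the uncontrollable eigenvalues stated in
Theorem~\ref{maxmin}.

\end{document}
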